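# Sharp Constants for Semi-Adversarial Regret via Rank-Based Restarts

Claude

*Autonomous unpublished manuscript*

## Abstract

In the semi-adversarial paradigm for prediction with $N$ experts, the best known bound on expected regret is $\sqrt{2T\log N_0}+25(\log N)/\Delta_0$ (Negrea, Bilodeau, Campolongo, Orabona and Roy 2021). Here $N_0$ is the unknown number of effective experts and $\Delta_0$ is the unknown gap. We determine the optimal constants in both terms and attain them with one anytime algorithm. Up to a factor $1+\varepsilon$, the coefficient of $\sqrt T$ is the exact minimax constant of the $N_0$-expert game, for every $N_0$, and the coefficient of $(\log N)/\Delta_0$ is $1/2$ whenever $\log N_0=o(\log N)$. For small gaps, a matching lower bound identifies the minimax regret to first order outside one intermediate regime. We also replace $N_0$ by the largest number of experts that can be optimal *simultaneously*, which can be $2$ when $N_0=N$, and we improve the order of the bound for unequal gaps.

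## 1 Introduction

In prediction with expert advice, a player repeatedly chooses a mixture of $N$ experts and tries to keep its cumulative loss close to that of the best one. The minimax regret after $T$ rounds has order $\sqrt{T\log N}$ for adversarial losses, and order $(\log N)/\Delta$ for i.i.d. losses with gap $\Delta$ [CL06, MG19].

The semi-adversarial paradigm of Bilodeau, Negrea and Roy [BNR20] connects these two cases. The adversary draws each loss vector from a law in a convex set that the player does not know. Only $N_0$ experts are optimal for some law in the set, and every other expert is suboptimal by at least $\Delta_0$. Negrea, Bilodeau, Campolongo, Orabona and Roy [NBCOR21, Corollary 4] proved that, for large enough $T$, their algorithm FTRL-CARL satisfies

$$
\mathbb E R_T\le \sqrt{2T\log N_0}+25\,\frac{\log N}{\Delta_0}. \tag{1}
$$

Both terms have the optimal order. However, a player who is told which experts are effective does better by a constant factor. For $N_0=2$ that player pays about $0.653\sqrt T$ [HLPR23], whereas (1) gives $1.177\sqrt T$. We show that this factor is not a necessary cost of adaptation.

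**Contributions.** Let $\gamma_n$ be the optimal coefficient of $\sqrt T$ for anytime algorithms in the unconstrained game with $n$ experts. For every $\varepsilon>0$ we give an algorithm that knows only $N$ and satisfies, for all $T$,

$$
\mathbb E R_T\le(1+\varepsilon)\left(\gamma_{N_0}\sqrt T+\frac{\log N+\sqrt{\log N\,\log N_0}}{2\Delta_0}\right)+C_\varepsilon\left(1+\frac1{\Delta_0}\right). \tag{2}
$$

We prove that neither $\gamma_{N_0}$ nor the coefficient $1/2$ of $(\log N)/\Delta_0$ can be reduced. The two terms of the lower bound add, which gives a first-order formula for the minimax regret.

The same algorithm improves the known bounds by more than a constant factor in two ways. Its $\sqrt T$ term depends only on how many experts can tie under a single law. For unequal gaps, its bound removes the factor $\sqrt{\log N}$ that multiplies the smallest gaps' contributions in [NBCOR21, Theorem 3].

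**Related Work.** To our knowledge, (1) and its refinement in [NBCOR21] are the best previous semi-adversarial guarantees. The quantile bounds of that paper, which descend from [CFH09], have since been improved in their constants [HLP24] and extended to second order [FHPQW26]. Those works do not treat the semi-adversarial paradigm. Gofer et al. [GCGM13] bound regret through the number of experts that are ever in the lead.

Sharp constants have mainly been studied without constraints: for a known horizon with many experts [CL06, OP15] or very few (see [CD26] and its references), and for an unknown horizon with two experts [HLPR23]. Our reduction does not require the value of $\gamma_n$.

Several of our tools are known. Aggregation over learning rates is used in [CV10, KE15]. Our aggregation rule is ML-Prod [GSE14], weighted to favour one forecaster in the spirit of [EKMW08, KP11, SNL14]. Averaging over the offset of a geometric schedule is standard in competitive analysis [KRT96]. The lower bound uses a planted construction as in [MG19], with a strong-converse argument to obtain the constant. What we add is the analysis of restarts with rank-based priors, together with a shortlist reduction to the minimax strategy for few experts.

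## 2 Notation

Logarithms are natural and $N\ge2$. For $v\in\mathbb R^N$, write $v^{(1)}\le\dots\le v^{(N)}$ for its ordered coordinates.

**Prediction with expert advice.** In round $t$ the player chooses a probability vector $w_t$ on $[N]$ as a function of past losses, and then observes $\ell_t\in[0,1]^N$. Put $L_t=\sum_{s\le t}\ell_s$ and

$$
R_t(k)=\sum_{s\le t}\langle w_s,\ell_s\rangle-L_t^{(k)},\qquad R_t=R_t(1),\qquad \Gamma_t(k)=L_t^{(k)}-L_t^{(1)} .
$$

Thus $R_t(k)=R_t-\Gamma_t(k)$ is the $(k/N)$-quantile regret. The *rank* of an expert at time $t$ is its position when experts are sorted by $L_t$, with ties broken by a fixed rule. An algorithm is *anytime* if it does not depend on $T$.

For the unconstrained game with $n$ experts, define

$$
V_T(n)=\inf_{\text{algorithms}}\ \sup_{\ell}R_T,\qquad
\gamma_n=\inf_{\text{anytime algorithms}}\ \limsup_{T\to\infty}\ \sup_\ell\frac{R_T}{\sqrt T}.
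$$

Both are nondecreasing in $n$. We have $\gamma_1=0$ and $\gamma_2=0.653\ldots$ [HLPR23]. Khintchine's inequality and the Hedge algorithm give $\sqrt{T/8}\le V_T(n)\le\sqrt{(T/2)\log n}$ for $n\ge2$. Moreover,

$$
V_T(n)\sim\sqrt{(T/2)\log n}\qquad\text{as } n\to\infty \text{ and } T/\log n\to\infty \tag{3}
$$

(see [CL06, OP15], or Appendix C). Hence $\gamma_n\ge 8^{-1/2}$ for $n\ge2$, and $\liminf_n\gamma_n/\sqrt{(\log n)/2}\ge1$.

**Semi-adversarial constraints.** A *constraint* is a nonempty convex set $\mathcal D$ of laws on $[0,1]^N$. A $\mathcal D$-adversary generates an infinite loss sequence whose conditional laws given the past lie in $\mathcal D$. Let $\mathcal M$ be the closure of the set of mean vectors of $\mathcal D$. It is compact and convex.

Following [BNR20], let $\Delta_i=\min_{\mu\in\mathcal M}(\mu_i-\mu^{(1)})$, $\mathcal I_0=\{i:\Delta_i=0\}$ and $N_0=|\mathcal I_0|$. For the analysis only, number the experts so that $\Delta_1\le\dots\le\Delta_N$, and put $\Delta_0=\Delta_{N_0+1}$. We also define the *rank gaps* and the *tie number*:

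$$
G_n=\min_{\mu\in\mathcal M}\big(\mu^{(n+1)}-\mu^{(1)}\big),\qquad K_0=\min\{n:G_n>0\}.
$$

By convention, $\Delta_{N+1}=G_N=\infty$. Any $n+1$ experts include one with index greater than $n$, so $G_n\ge\Delta_{n+1}$. In particular, $G_{N_0}\ge\Delta_0$ and $K_0\le N_0$.

## 3 Semi-adversarial regret bounds

### 3.1 Upper bounds

The algorithm, RankHedge, is defined in Section 4. The following theorem is proved in Appendix B.

**Theorem 1.** *For every $\varepsilon\in(0,1]$ there is a constant $C_\varepsilon$, and for every $N$ an anytime algorithm, such that the following hold for every constraint $\mathcal D$, every $\mathcal D$-adversary and every $T$.*

*(a) For every $n$ with $K_0\le n\le N$,*

$$
\mathbb E R_T\le(1+\varepsilon)\left(\gamma_n\sqrt T+\frac{\log N+\sqrt{\log N\,\log N_0}}{2G_n}\right)+C_\varepsilon\left(1+\frac1{G_n}\right).
$$

*(b) For every $n$ with $N_0\le n\le N$,*

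$$
\mathbb E R_T\le(1+\varepsilon)\gamma_n\sqrt T+C_\varepsilon(1+S_n),\qquad S_n=\frac{\log(n+1)}{\Delta_{n+1}}+\sum_{i=n+1}^N\frac1{i\Delta_i}.
$$

*(c) For every loss sequence and every $k\in[N]$,*

$$
R_T(k)\le(1+\varepsilon)\sqrt{(T/2)\log(N/k)}+C_\varepsilon\sqrt T .
$$

Part (a) with $n=N_0$ gives (2).

Part (b) should be compared with [NBCOR21, Theorem 3]. There the weight on $1/\Delta_i$ is at least

$$
4\sqrt{\log N}\,\big(\sqrt{\log i}-\sqrt{\log(i-1)}\big)\ge\frac2i\sqrt{\frac{\log N}{\log i}},
$$

whereas ours is $O(1/i)$. The first term of $S_{N_0}$ does not affect this comparison. If $N_0=1$, it is a constant multiple of the first summand. Otherwise it is $O(\sqrt{T\log N_0})$ in the range $T>8(\log N)/\Delta_0^2$ of that theorem.

Part (c) shows that the same algorithm matches the leading term of the quantile lower bound in [NBCOR21, Theorem 1]. It also gives $\gamma_n\sim\sqrt{(\log n)/2}$, as conjectured in [HLPR23], so for large $N_0$ the first term of (1) is halved. We prove (c) because the gap constant depends on it; our claims of novelty concern the semi-adversarial statements.

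The factor $1+\varepsilon$ can be removed in the limit of long horizons.

**Corollary 1.** *For every $N$ there is one anytime algorithm such that, for every constraint $\mathcal D$,*

$$
\limsup_{T\to\infty}\ \sup_{\mathcal D\text{-adversaries}}\frac{\mathbb E R_T}{\sqrt T}\le\gamma_{K_0}\le\gamma_{N_0}.
$$

### 3.2 Examples

**Example 1 (Classification with abstention).** Let $N\ge3$. One expert abstains at cost $1/3$. Each of the other $N-1$ experts predicts its own fixed label under the zero-one loss, and the labels are arbitrary. Every expert is effective, so the guarantee of [NBCOR21] is $\sqrt{2T\log N}$. However, the second most likely label has probability at most $1/2$, so $G_2\ge1/6$. Theorem 1(a) gives regret at most $(1+\varepsilon)(0.654\sqrt T+6\log N)+7C_\varepsilon$.

**Example 2 (One small gap).** Let $N_0=1$, $\Delta_2=\Delta$, and $\Delta_i\ge1/2$ for $i\ge3$. Theorem 1(b) gives $O(1/\Delta+\log N)$. The refined bound of [NBCOR21] has order $\sqrt{\log N}/\Delta+\log N$.

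### 3.3 Lower bounds and the minimax regret

For $1\le n<N$ and $\Delta\in(0,1)$, let $\mathcal V(T,N,n,\Delta)$ be the minimax expected regret over constraints with $N_0=n$ and $\Delta_0\ge\Delta$, when the player knows all four parameters. The next theorem is proved in Appendix C.

**Theorem 2.**

*(a) For all such $n,N,\Delta$ there is a constraint with $(N_0,\Delta_0)=(n,\Delta)$ on which every anytime algorithm has*

$$
\limsup_{T\to\infty}\ \sup_{\mathcal D\text{-adversaries}}\frac{\mathbb E R_T}{\sqrt T}\ge(1-\Delta)\gamma_n .
$$

*(b) Along any sequence of parameters with $N\to\infty$, $\Delta\to0$, $T/\log N\to\infty$ and $\log n=o(\log N+T\Delta^2)$,*

$$
\mathcal V(T,N,n,\Delta)\sim\min\left\{\sqrt{\frac{T\log N}2},\ \ V_T(n)+\frac{\log N}{2\Delta}\right\}.
$$

*An algorithm that knows only $N$ and $T$ attains this value to first order. If $n=1$ or $n\to\infty$, knowing $N$ alone suffices.*

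By (a), the coefficient $\gamma_{N_0}$ in (2) cannot be reduced. Applying (b) with $n$ fixed and $T=\lceil(\log N)/\Delta^2\rceil$ shows that $1/2$ cannot be reduced either, whatever constant multiplies $\sqrt T$.

### 3.4 Intuition for rank-based restarts

Suppose that at time $s$ the regret to the $r$th best expert is about $\sqrt{(s/2)\log(N/r)}$ for every $r$. Restart a sharp quantile algorithm for $m$ rounds, with prior weight roughly inversely proportional to rank. If $k$ experts from around rank $r$ rise to the top, the additional regret to them is about $\sqrt{(m/2)\log(r/k)}$. Since

$$
\sqrt{s\log(N/r)}+\sqrt{m\log(r/k)}\le\sqrt{(s+m)\log(N/k)},
$$

the restart costs nothing to first order. The rank prior plays a role similar to the weight-dependent learning rates that motivate FTRL-CARL.

Once all but $n$ experts are far behind, only ranks $r\le n$ matter, and $\log N$ is replaced by $\log n$. For small $N_0$ this happens when $t\Delta_0$ exceeds the largest fluctuation $\sqrt{(t/2)\log N}$. The regret accumulated by then is $(\log N)/(2\Delta_0)$.

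This argument leaves an $O(\sqrt T)$ error, which matters when $n$ is bounded. For that case we run a nearly minimax strategy on a shortlist of leading experts. Refreshing the shortlist at time $s$ costs $O(\sqrt s)$. We refresh rarely and average over the offset of the schedule, which makes this cost a small multiple of $\sqrt T$.

## 4 RankHedge and its pathwise analysis

From now on fix $\varepsilon\le1/100$, and put $\delta=\varepsilon^2$ and $\beta=\delta^2$. We rescale $\varepsilon$ at the end. The letter $C$ denotes a constant that depends only on $\varepsilon$ and may change from line to line. The results of this section are proved in Appendix A.

### 4.1 A single block

The block procedure takes a length $m\ge1$, a positive prior $\pi$ on $[N]$, and an arbitrary algorithm $f_0$, called the *favourite*. For $1\le h\le H:=1+\lfloor\sqrt{8\max_i\log(1/\pi(i))}\rfloor$, let $f_h$ be Hedge with prior $\pi$ and learning rate $h/\sqrt m$, run from the start of the block.

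The procedure first follows $f_0$. It raises an *alarm* at the end of the first round in which, for some $h$, the cumulative loss of $f_0$ in the block exceeds that of $f_h$ by more than $\sqrt{hm}$.

After the alarm it uses ML-Prod with initial weights and rates

$$
p_0=1-\frac{\delta^2}2,\quad \eta_0=\frac\delta{\sqrt m},\qquad p_h=\frac{\delta^2}{2h(h+1)},\quad\eta_h=\frac1{2\sqrt m}\quad(1\le h\le H).
$$

That is, it starts from $W_h=p_h$ and plays the mixture $w_t$ of the vectors $f_{h,t}$ with weights proportional to $\eta_hW_h$. It then multiplies each $W_h$ by $1+\eta_h\langle w_t-f_{h,t},\ell_t\rangle$.

**Lemma 1.** *On every initial segment of the block:*

*(i) the regret to $f_0$ is at most $2\delta\sqrt m$, and is zero if there has been no alarm;*

*(ii) every nonempty $A\subseteq[N]$ contains an expert to which the regret is at most*

$$
(1+\delta)\sqrt{(m/2)\log(1/\pi(A))}+C\sqrt m .
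$$

### 4.2 The algorithm

Let $t_0=\lceil1/\delta\rceil$, $m_j=\lfloor\delta t_{j-1}\rfloor$ and $t_j=t_{j-1}+m_j$. Block $j$ consists of the rounds in $(t_{j-1},t_j]$. Define a probability distribution on ranks by

$$
\varpi(r)\propto r^{-1}e^{-\beta d(r)},\qquad d(r)=\min\{\log r,\log(N/r)\},\qquad r\in[N].
$$

The algorithm has integer parameters $\bar n,\sigma$ and a real parameter $D$, chosen below as functions of $\varepsilon$. The *shortlist size* at time $t\ge1$ is

$$
\nu_t=\max\{r\in[N]:\Gamma_t(r)\le D\sqrt{t\log r}\}\ \ge 1 .
$$

For each $r\le\bar n$, fix an algorithm $\mathcal B_r$ for $r$ experts whose regret after $t$ rounds is at most $B_r(t)\ge0$, where $B_r(t)$ is nondecreasing in both $r$ and $t$. By the definition of $\gamma_r$ we can take

$$
B_r(t)=(\gamma_r+\varepsilon)\sqrt t+C,
$$

and we do so unless stated otherwise.

RankHedge plays the average of the weight vectors of $\sigma$ copies. Copy $c\in\{0,\dots,\sigma-1\}$ works as follows.

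1. It plays uniformly for the first $t_0$ rounds.
2. It opens a new *window* at time $t_0$ and at every time $t_j$ with $j\equiv c\pmod\sigma$.
3. In a window opened at time $s$, its favourite is a fresh run of $\mathcal B_r$ on the $r=\min\{\nu_s,\bar n\}$ best experts at time $s$. This run continues throughout the window.
4. In each block it runs the block procedure with this favourite and with prior $\pi(i)=\frac12\varpi(r_i)+\frac12\varpi(r_i')$. Here $r_i$ is the rank of $i$ at the start of the block, and $r'_i$ is its rank at the start of the window.

The regret of RankHedge is the average of the regrets of its copies.

### 4.3 Pathwise regret bounds

For an infinite loss sequence, define

$$
P_n=\sup_{t\ge0}\Big\{(1+26\varepsilon)\sqrt{(t/2)\log N}-\Gamma_t(n+1)\Big\},
$$

$$
U_n=\sum_{j:\ \nu_{t_j}>n}\sqrt{t_j\log\nu_{t_j}},\qquad \tau_n=\sup\{t\ge1:\nu_t>n\},
$$

with $P_N=0$ and $\sup\emptyset=0$. These nonnegative quantities measure how long more than $n$ experts stay close to the leader.

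**Theorem 3.** *There is a constant $C_1=C_1(\varepsilon)$ with the following properties. Put $Q_n=\min\{P_n,C_1U_n\}$. For any $\bar n$, $\sigma$ and subroutines, and any $D\ge C_1$, each copy satisfies, for all $T$ and all $k,n\in[N]$,*

$$
R_T(k)\le(1+24\varepsilon)\sqrt{(T/2)\log(N/k)}+C_1\sqrt T, \tag{4}
$$

$$
R_T\le(1+24\varepsilon)\sqrt{(T/2)\log n}+C_1\sqrt T+Q_n. \tag{5}
$$

*If $\sigma=\lceil6(C_1+\sqrt{\log\bar n})/(\delta\varepsilon)\rceil$ and $D=\sigma2^\sigma C_1$, then for $2\le n\le\bar n$ RankHedge also satisfies*

$$
R_T\le B_n(T)+13\varepsilon\sqrt T+Q_n+C'(1+\sqrt{\tau_n}), \tag{6}
$$

*where $C'$ depends only on $\varepsilon$ and $\bar n$.*

We choose $\bar n\ge1/\varepsilon$ so large that

$$
C_1\le\varepsilon\sqrt{(\log n)/2}\quad\text{and}\quad\sqrt{(\log n)/2}\le(1+\varepsilon)\gamma_n\qquad\text{for all }n>\bar n, \tag{7}
$$

and then take $\sigma$ and $D$ as in the theorem. All three parameters, and hence $C'$, depend only on $\varepsilon$.

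## 5 Limitations

The constant $C_\varepsilon$ is very large, since $D$ is exponential in $\sigma$. Our results determine leading constants, and the bound for FTRL-CARL remains better at moderate sizes. The subroutines $\mathcal B_r$ with $3\le r\le\bar n$ come from the definition of $\gamma_r$ rather than from an explicit formula. Substituting explicit algorithms changes only the guarantees for $2\le n\le\bar n$, through (6).

Theorem 2(b) excludes the regime in which $\log N_0$ is a constant fraction of $\log N$ and $T=O((\log N)/\Delta_0^2)$. We do not determine the best form of the cross term $\sqrt{\log N\log N_0}$ there. Our lower bounds also match only as $\Delta_0\to0$. Finally, we treat only finitely many experts and bounded losses.

## A Proofs for the pathwise analysis

Until the proof of (6), no constant depends on $\bar n$, $\sigma$, $D$ or the subroutines.

### A.1 Proof of Lemma 1

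After the alarm, put $z_{h,t}=\langle w_t-f_{h,t},\ell_t\rangle\in[-1,1]$. The choice of $w_t$ gives $\sum_h\eta_hW_hz_{h,t}=0$. Hence $\sum_hW_h$ is constant, and every $W_h$ is at most $1$. Since $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, the regret to $f_h$ after the alarm is at most

$$
\frac{\log(1/p_h)}{\eta_h}+\eta_hm .
$$

For $h=0$ we have $\log(1/p_0)\le\delta^2$, which proves (i).

For (ii), let $K=\log(1/\pi(A))$ and $h=1+\lfloor\sqrt{8K}\rfloor\le H$. By the standard Hedge bound with rate $\lambda=h/\sqrt m$, the loss of $f_h$ exceeds the largest loss of an expert in $A$ by at most

$$
K/\lambda+\lambda m/8\le\sqrt m\,\big(\sqrt{K/2}+1/8\big).
$$

The regret of the procedure to $f_h$ is at most $\sqrt{hm}+1$ up to and including the alarm round. Afterwards it is at most $\sqrt m\,(2\log(1/p_h)+1/2)$. Finally, $\sqrt h+2\log(1/p_h)\le\delta\sqrt{K/2}+C$, because the left side is $o(h)$ and $h\le1+\sqrt{8K}$. Adding these bounds proves (ii). ∎

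### A.2 Following ranks backwards in time

The normalizing constant of $\varpi$ is at most

$$
\sum_{r\ge1}r^{-1-\beta}+N^{-\beta}\sum_{r\le N}r^{\beta-1}\le3/\beta .
$$

In particular, $\varpi(r)\ge(\beta/3)r^{-2}$. Applying Lemma 1(ii) to a singleton gives a constant $C_0$ such that, on every initial segment of block $j$,

$$
\text{the regret of a copy to expert }i\text{ is at most }C_0\sqrt{m_j\log(2r)}. \tag{8}
$$

Here $r$ may be the rank of $i$ at the start of either the block or the window.

**Lemma 2.** *Let $s=t_{j-1}<t\le t_j$ and $k\in[N]$. For each copy there is $k'\in[N]$ with $k'>k/4$ and*

$$
R_t(k)\le R_s(k')+\sqrt{m_j}\left[(1+\delta)\sqrt{\tfrac12\log\tfrac{4k'}k}+2\delta\sqrt{d(k')}+C\right].
$$

*Proof.* Partition the experts into shells, where shell $l\ge0$ contains those whose rank at time $s$ lies in $[2^l,2^{l+1})$. The shells with $2^l\le k/4$ contain fewer than $k/2$ experts in total. So more than $k/2$ of the $k$ best experts at time $t$ lie in the remaining shells. Also,

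$$
\sum_{l:\,2^l\le N}e^{-\beta d(2^l)}\le\frac2{1-2^{-\beta}}\le\frac4\beta .
$$

Therefore some shell with $k'=2^l>k/4$ contains a set $A$ of at least $(\beta k/8)e^{-\beta d(k')}$ of these $k$ experts.

Each member of $A$ has a rank $r\in[k',2k')$ at time $s$, and $d(r)\le d(k')+\log2$. Its prior weight is thus at least $\beta e^{-\beta d(k')}/(24k')$. Consequently,

$$
\log(1/\pi(A))\le\log(4k'/k)+2\delta^2d(k')+C .
$$

Let $i\in A$ be the expert given by Lemma 1(ii) for the segment $(s,t]$. We have $L_t(i)\le L_t^{(k)}$ and $L_s(i)\ge L_s^{(k')}$. Hence $R_t(k)-R_s(k')$ is at most the regret to $i$ on this segment. Subadditivity of the square root completes the proof. ∎

Since $m_j\ge\delta t_{j-1}/2$, we have $\sqrt{t_{j-1}}\le\kappa\sqrt{t_j}$ with $\kappa=1-\delta/6$. Thus, for $T\in(t_{J-1},t_J]$ and $0\le q<J$,

$$
\sqrt{t_{J-1-q}}\le\kappa^q\sqrt T,\qquad\sqrt{m_{J-q}}\le\varepsilon\kappa^q\sqrt T,\qquad\sum_{q\ge0}\kappa^q=6/\delta. \tag{9}
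$$

Fix a copy, such a $T$, and $k\in[N]$. Starting from $k_J=k$, apply Lemma 2 at times $T,t_{J-1},\dots,t_1$ to obtain ranks $k_{J-1},\dots,k_0$. Put

$$
x_j=\log\frac{4k_{j-1}}{k_j}>0,\qquad E_j=\sqrt{m_j}\Big[(1+\delta)\sqrt{x_j/2}+2\delta\sqrt{d(k_{j-1})}+C\Big].
$$

Then

$$
R_T(k)\le R_{t_g}(k_g)+\sum_{j=g+1}^JE_j\qquad(0\le g<J). \tag{10}
$$

**Lemma 3.** *Let $0\le g\le J$ and $y\ge0$. Suppose that $\log(k_j/k)\le y$ and $d(k_j)\le y+(J-j)\log4$ for all $g\le j\le J$. Then*

$$
\sum_{j=g+1}^JE_j\le(1+24\varepsilon)\sqrt{Ty/2}+C\sqrt T .
$$

*Proof.* Write $j=J-q$ with $0\le q<J-g$. Telescoping gives

$$
x_{J-q}+\dots+x_J\le y+(q+1)\log4 .
$$

The same bound holds for $x_{J-q}$ alone, and by hypothesis for $d(k_{J-q-1})$.

Choose $q_0=q_0(\varepsilon)$ with $\kappa^{q_0}\le\delta$. Since $\sum_{j\le J}m_j\le(1+\delta)T$, the Cauchy–Schwarz inequality gives

$$
\sum_{q<q_0}\sqrt{m_{J-q}x_{J-q}/2}\le\sqrt{(1+\delta)Ty/2}+C\sqrt T .
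$$

By (9) and the convergence of $\sum_q\kappa^q\sqrt{q+1}$,

$$
\sum_{q\ge q_0}\sqrt{m_{J-q}x_{J-q}/2}\le6\varepsilon\sqrt{Ty/2}+C\sqrt T,
$$

$$
2\delta\sum_q\sqrt{m_{J-q}\,d(k_{J-q-1})}\le12\varepsilon\sqrt{Ty}+C\sqrt T .
$$

The constant terms in the $E_j$ contribute at most $C\sqrt T$. The total coefficient of $\sqrt{Ty/2}$ is at most $(1+\delta)(\sqrt{1+\delta}+6\varepsilon)+17\varepsilon\le1+24\varepsilon$. ∎

### A.3 Proof of Theorem 3

We take $C_1\ge\max\{t_0,2C_0\}$, large enough to exceed the constants that arise in the proofs of (4) and (5). Both bounds are then trivial for $T\le t_0$, so assume $T>t_0$.

**Proof of (4).** Since $k_j\ge k4^{-(J-j)}$, Lemma 3 applies with $g=0$ and $y=\log(N/k)$. Combine it with (10) and $R_{t_0}(k_0)\le t_0$.

**Proof of (5).** Take $k=1$. If every $k_j$ is at most $n$, use (10) and Lemma 3 with $g=0$ and $y=\log n$.

Otherwise, let $g-1$ be the largest index with $k_{g-1}>n$. Put $s=t_{g-1}<T$ and $r=k_{g-1}\ge2$. Lemma 3 with $y=\log n$ gives

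$$
R_T\le R_s(r)+E_g+(1+24\varepsilon)\sqrt{(T/2)\log n}+C\sqrt T .
$$

Using $m_g\le\delta s$, $x_g\le\log(4r)$ and $d(r)\le\log r$, we obtain

$$
R_s(r)+E_g\le R_s-\Gamma_s(r)+2\varepsilon\sqrt{(s/2)\log r}+C\sqrt s. \tag{11}
$$

By (4) and $\Gamma_s(r)\ge\Gamma_s(n+1)$, the right side of (11) is at most $P_n+C\sqrt T$. It remains to show that it is also at most $CU_n$.

Let $a$ be the rank at time $t_{j-1}$ of the leader at time $t_j$. By (8),

$$
R_{t_j}-R_{t_{j-1}}\le C_0\sqrt{m_j\log(2a)}-\Gamma_{t_{j-1}}(a).
$$

If $a>\nu_{t_{j-1}}$, this is negative, because $a\ge2$ and $D\ge2C_0$. In all cases it is therefore at most $C_0\sqrt{m_j\log(2\nu_{t_{j-1}})}$. Summing separately over the blocks with $\nu_{t_{j-1}}\le n$ and those with $\nu_{t_{j-1}}>n$ gives

$$
R_s\le C\big(\sqrt{s\log(2n)}+U_n\big).
$$

Since $\log(2n)\le2\log r$, the right side of (11) is at most

$$
C_*U_n+C_*\sqrt{s\log r}-\Gamma_s(r)
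$$

for a constant $C_*$ that does not depend on $D$. Require $C_1\ge2C_*$. If $r>\nu_s$, the last two terms have a negative sum, since $D\ge C_*$. If $r\le\nu_s$, then $\nu_s>n$, so $\sqrt{s\log r}\le U_n$. In both cases the expression is at most $C_1U_n$.

**Proof of (6).** If $T\le t_\sigma$, then $R_T\le t_\sigma\le C'$. Otherwise $J>\sigma$, and the current windows of the $\sigma$ copies were opened at the times $t_{J-1},\dots,t_{J-\sigma}$, one for each copy.

Fix a copy whose current window opened at time $s$, so that $T\le2^\sigma s$. Put $C_2=C_1+\sqrt{\log\bar n}$. By (5), this copy has $R_t\le C_2\sqrt t+Q_n$ for all $t\le T$.

If $\nu_s>n$, then $s\le\tau_n$, and so $R_T\le Q_n+C'\sqrt{\tau_n}$.

Now suppose $\nu_s\le n$. Let $i$ be the leader at time $T$, and let $r$ be its rank at time $s$. Then $R_T$ equals $R_s-\Gamma_s(r)$ plus the regret to $i$ on $(s,T]$. There are two cases.

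- If $r\le\nu_s$, then $i$ is on the shortlist, and the favourite has regret at most $B_n(T)$ to it. By Lemma 1(i) and (9), the regret of the copy to the favourite is at most $2\delta\sum_{j\le J}\sqrt{m_j}\le12\varepsilon\sqrt T$.
- If $r>\nu_s$, apply (8) with the rank at the start of the window. The regret to $i$ is at most $\sigma C_0\sqrt{2^\sigma s\log(2r)}\le D\sqrt{s\log r}<\Gamma_s(r)$, so $R_T\le R_s$.

In every case, the copy satisfies

$$
R_T\le B_n(T)+12\varepsilon\sqrt T+C_2\sqrt s+Q_n+C'\sqrt{\tau_n}.
$$

By (9), the average of $C_2\sqrt s$ over the copies is at most $6C_2\sqrt T/(\delta\sigma)\le\varepsilon\sqrt T$. This proves (6). ∎

## B Proofs of the semi-adversarial upper bounds

### B.1 Concentration

Let $\bar L_t$ be the sum of the conditional means of $\ell_1,\dots,\ell_t$, and put $\xi_t=L_t-\bar L_t$. By convexity, $\bar L_t/t\in\mathcal M$. In particular, the smallest coordinate of $\bar L_t$ is attained in $\mathcal I_0$, so

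$$
L_t^{(1)}\le\bar L_t^{(1)}+\max_{i\in\mathcal I_0}\xi_t(i). \tag{12}
$$

For nonempty $A\subseteq[N]$ and $\lambda>0$, define

$$
X^\pm(A,\lambda)=\sup_{t\ge0}\ \max_{i\in A}\big(\pm\lambda\xi_t(i)-\lambda^2t/8\big)\ \ge0 .
$$

Hoeffding's lemma and Ville's maximal inequality for nonnegative supermartingales give

$$
\mathbb P\big(X^\pm(A,\lambda)>x\big)\le|A|e^{-x},\qquad\mathbb EX^\pm(A,\lambda)\le1+\log|A|. \tag{13}
$$

**Lemma 4.** *Let $K_0\le n<N$. Put $G=G_n$, $u=\sqrt{1+\log N}$ and $v=\sqrt{1+\log N_0}$. Then*

$$
\mathbb EP_n\le(1+30\varepsilon)\frac{u(u+v)}{2G},\qquad\mathbb E\sqrt{\tau_n}\le\frac{C\sqrt{\log N}}G .
$$

*Proof.* Let $\theta=u/(u+v)$, $\lambda_1=4G\theta$ and $\lambda_2=4G(1-\theta)$. Put

$$
Z=X^-([N],\lambda_1)/\lambda_1+X^+(\mathcal I_0,\lambda_2)/\lambda_2 .
$$

By (13), $\mathbb EZ\le(u+v)^2/(4G)$. We have $L_t^{(n+1)}\ge\bar L_t^{(n+1)}-\max_i(-\xi_t(i))$. Together with (12), this gives, for all $t$,

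$$
\Gamma_t(n+1)\ge Gt-(\lambda_1+\lambda_2)t/8-Z=Gt/2-Z. \tag{14}
$$

Since $\Gamma_t(n+1)\ge0$, it is also at least $\theta(Gt/2-Z)$. With $\rho=1+26\varepsilon$, it follows that

$$
P_n\le\sup_{t\ge0}\Big\{\rho u\sqrt{t/2}-\theta Gt/2\Big\}+\theta Z\le\frac{\rho^2u^2}{4\theta G}+\theta Z .
$$

Hence $\mathbb EP_n\le(\rho^2+1)u(u+v)/(4G)$, which gives the first bound.

If $\nu_t>n$, then $\Gamma_t(n+1)\le D\sqrt{t\log N}$. By (14), this forces $\sqrt t\le\sqrt{2Z/G}+2D\sqrt{\log N}/G$. Jensen's inequality gives the second bound. ∎

**Lemma 5.** *Let $N_0\le n<N$. Let $\tau_n^*$ be the supremum of the times $t\ge1$ at which*

$$
L_t(i)-L_t^{(1)}\le D\sqrt{t\log i} \tag{15}
$$

*holds for some $i>n$. Then $\tau_n\le\tau_n^*$, and*

$$
\mathbb EU_n\le CS_n,\qquad\mathbb E\sqrt{\tau^*_n}\le C\min\Big\{S_n,\ \frac{\sqrt{\log N}}{\Delta_{n+1}}\Big\}.
$$

*Proof.* If $\nu_t=r>n$, the $r$ best experts at time $t$ include one with index $i\ge r$. That expert satisfies (15). This proves $\tau_n\le\tau_n^*$.

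Put

$$
X=\max_{i>N_0}\frac{X^-(\{i\},2\Delta_i)+X^+(\mathcal I_0,2\Delta_i)}{\log i}.
$$

By (13), $\mathbb P(X>2x)\le\sum_{i>N_0}(1+N_0)i^{-x}\le\sum_{i\ge2}i^{1-x}$. So $\mathbb EX$ is bounded by an absolute constant. By (12), for all $t$ and all $i>N_0$,

$$
L_t(i)-L_t^{(1)}\ge\frac{\Delta_it}2-\frac{X\log i}{2\Delta_i}.
$$

Thus (15) implies $\sqrt t\le Y\sqrt{\log i}/\Delta_i$, where $Y=\sqrt X+2D$ and $\mathbb EY\le C$. This already gives $\mathbb E\sqrt{\tau_n^*}\le C\sqrt{\log N}/\Delta_{n+1}$.

Let $i_l=(n+1)^{2^l}$, for those $l\ge0$ with $i_l\le N$. If (15) holds for some $i\in[i_l,i_l^2)$, then

$$
\log i\le2\log i_l,\qquad\sqrt t\le Y\sqrt{2\log i_l}/\Delta_{i_l}.
$$

Assign each term of $U_n$ to the index $l$ of an expert $i\ge\nu_{t_j}$ that satisfies (15) at time $t_j$. Since $\sum_{t_j\le x}\sqrt{t_j}\le6\sqrt x/\delta$, we obtain

$$
U_n+\sqrt{\tau^*_n}\le CY\sum_l\frac{\log i_l}{\Delta_{i_l}} .
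$$

The term with $l=0$ is the first term of $S_n$. For $l\ge1$,

$$
\sum_{i_{l-1}\le i<i_l}\frac1{i\Delta_i}\ge\frac{\log i_l}{2\Delta_{i_l}} .
$$

So the sum over $l$ is at most $2S_n$. ∎

### B.2 Proof of Theorem 1

Part (c) follows from (4). We prove (a) and (b) together.

**The case $n\ge2$.** For $n>\bar n$, use (5) and (7). For $n\le\bar n$, use (6) and $\gamma_n\ge8^{-1/2}$. In both cases,

$$
\mathbb ER_T\le(1+40\varepsilon)\gamma_n\sqrt T+\mathbb EQ_n+C\big(1+\mathbb E\sqrt{\tau_n}\big). \tag{16}
$$

**The case $n=1$.** Here $G:=G_1>0$. The closed sets $\{\mu\in\mathcal M:\mu_i=\mu^{(1)}\}$ are disjoint and cover the connected set $\mathcal M$, so only one of them is nonempty. Hence $\mathcal I_0=\{1\}$ and $G=\Delta_2$. At every time after $\tau_1^*$, expert $1$ is the only leader and $\nu_t=1$.

Fix a copy. Let $s$ be the first time after $\tau_1^*$ at which it opens a window, so that $s\le t_0+2^\sigma\tau_1^*$. From time $s$ on, its favourite always plays expert $1$.

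Let $F_j$ be the event that, for some $h\ge1$ and some initial segment of block $j$, the loss of expert $1$ exceeds that of $f_h$ by more than $\sqrt{hm_j}$. Apply (5) at time $\min\{s,T\}$, and Lemma 1(i) afterwards. This gives

$$
R_T\le Q_1+C_1\sqrt s+\sum_{j\ge1}\sqrt{m_j}\,\mathbf 1[F_j].
$$

For $i\ge2$, the variable $\ell_t(1)-\ell_t(i)$ lies in $[-1,1]$ and has conditional mean at most $-G$. By Hoeffding's lemma, $e^{2G(\ell_t(1)-\ell_t(i))}$ has conditional mean at most $1$. This also holds for $i=1$, and by Jensen's inequality it holds with $\ell_t(i)$ replaced by $\langle f_{h,t},\ell_t\rangle$. Ville's inequality now gives

$$
\mathbb P(F_j)\le\min\Big\{1,\sum_{h\ge1}e^{-2G\sqrt{hm_j}}\Big\}\le3e^{-G\sqrt{m_j}}.
$$

For the last step when $G\sqrt{m_j}\ge1$, use $2G\sqrt{hm_j}\ge G\sqrt{m_j}+\sqrt h$ and $\sum_{h\ge1}e^{-\sqrt h}\le2$.

Each interval $[2^l,2^{l+1})$ contains $\sqrt{m_j}$ for at most $C$ indices $j$. Therefore

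$$
\sum_j\sqrt{m_j}\,\mathbb P(F_j)\le C\sum_{l\ge0}2^le^{-G2^l}\le C/G .
$$

Averaging over the copies,

$$
\mathbb ER_T\le\mathbb EQ_1+C\big(1+\mathbb E\sqrt{\tau_1^*}+1/G\big). \tag{17}
$$

**Conclusion.** If $n=N$, then $Q_n=\tau_n=0$, and (16) suffices. Let $n<N$.

For (b), substitute $Q_n\le C_1U_n$ and Lemma 5 into (16) or (17).

For (a), substitute $Q_n\le P_n$ and Lemma 4, using Lemma 5 for $\tau_1^*$ when $n=1$. Then apply

$$
u(u+v)\le\log N+\sqrt{\log N\log N_0}+2\sqrt{\log N}+2,
$$

and absorb all multiples of $\sqrt{\log N}$ using $C\sqrt{\log N}\le\varepsilon\log N+C^2/\varepsilon$.

This proves all three parts with $1+40\varepsilon$ in place of $1+\varepsilon$. Running the algorithm with parameter $\varepsilon/100$ gives the theorem. ∎

### B.3 Proof of Corollary 1

Let $\mathcal A_l$ be the algorithm of Theorem 1 for $\varepsilon=1/l$, and let $c_l\ge1$ be its constant. Its expected regret after $t$ rounds is at most $(1+1/l)\gamma_{K_0}\sqrt t+a\,c_l$, where $a$ depends only on $N$ and $\mathcal D$.

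Choose positive integers $b_l$ with $b_{l+1}\ge b_l+l$ and $2^{b_l}\ge l(c_1+\dots+c_{l+1})$. Let $u_l=4^{b_l+\zeta_l}$, where the $\zeta_l$ are independent and uniform on $[l]$. Start with $\mathcal A_1$, and restart with $\mathcal A_{l+1}$ after round $u_l$. The final algorithm plays the expectation of the resulting weight vector over $(\zeta_l)$, so its regret is the corresponding average of regrets.

Fix $(\zeta_l)$, and suppose that exactly $l\ge1$ restarts occur before $T$. Regret is subadditive over time intervals, and $c_1+\dots+c_{l+1}\le\sqrt T/l$. The expected regret is therefore at most

$$
\Big(1+\frac1{l+1}\Big)\gamma_{K_0}\sqrt T+2\gamma_{K_0}\sum_{i\le l}\sqrt{u_i}+\frac{a\sqrt T}l .
$$

As $T\to\infty$, we have $l\to\infty$ uniformly in $(\zeta_l)$. The probability $q_i$ that $4^i$ is a restart time tends to zero. So the average of $\sum_{i\le l}\sqrt{u_i}$ equals $\sum_{i:\,4^i<T}2^iq_i=o(\sqrt T)$. ∎

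## C Proof of the lower bounds and the minimax formula

**Lemma 6.** *Fix $\alpha\in(0,1)$. Let $M\to\infty$ and $\theta\to0$, with $2s\theta^2\le(1-\alpha)\log M$. Draw $g$ uniformly from $[M]$, and then draw $M$ independent i.i.d. Bernoulli sequences of length $s$. Sequence $g$ has mean $1/2-\theta$, and the others have mean $1/2$. Then $\mathbb E\,p(g)=o(1)$, uniformly over all sub-probability vectors $p$ on $[M]$ computed from the sequences.*

*Proof.* Let $\mathbb P_g$ be the law given $g$, and let $\mathbb Q$ be the law under which all means are $1/2$. Under $\mathbb P_g$, the log-likelihood ratio $\Lambda=\log(d\mathbb P_g/d\mathbb Q)$ has mean $(2+o(1))s\theta^2$ and variance $O(s\theta^2)=O(\log M)$. By Chebyshev's inequality, $\mathbb P_g(\Lambda>(1-\alpha/2)\log M)=o(1)$. Hence

$$
\mathbb E_{\mathbb P_g}p(g)\le o(1)+M^{1-\alpha/2}\,\mathbb E_{\mathbb Q}p(g).
$$

Averaging over $g$ gives the bound $o(1)+M^{-\alpha/2}$. ∎

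Use these sequences as losses. Applying the lemma to each $w_t$ shows that every player has expected regret at least $(1-o(1))\theta s$ to sequence $g$. Taking $M=n$, $s=T$ and the largest permitted $\theta$, and then letting $\alpha\to0$, recovers the lower bound in (3).

**Proof of Theorem 2(a).** For $I\subset[N]$ with $|I|=n$, let $\mathcal D_I$ consist of all laws whose mean $\mu$ satisfies

$$
\mu_i\ge\Delta+\frac1n\sum_{j\in I}\mu_j\qquad\text{for all }i\notin I .
$$

This set is convex, and every expert outside $I$ has gap at least $\Delta$. The mean vector that equals $0$ on $I$ and $\Delta$ elsewhere shows that $(N_0,\Delta_0)=(n,\Delta)$.

Given any losses $\ell'_t\in[0,1]^I$, assign loss $(1-\Delta)\ell'_t$ on $I$ and loss $1$ elsewhere. This defines a $\mathcal D_I$-adversary. Moving the player's weight from outside $I$ onto a fixed member of $I$ cannot increase its loss, and it produces an algorithm for the $n$-expert game with losses $\ell'_t$. The original regret is at least $1-\Delta$ times the regret of that algorithm. The claim follows from the definition of $\gamma_n$. ∎

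**Proof of Theorem 2(b).** By passing to subsequences, we may assume one of two cases.

- *Case 1:* $\log n=o(\log N)$.
- *Case 2:* $\log n\ge c\log N$ for some $c>0$. The hypothesis then gives $\log N=o(T\Delta^2)$. By (3), $(\log N)/\Delta=o(V_T(n))$.

*Lower bound.* In Case 2, the embedding from part (a) gives $\mathcal V\ge(1-\Delta)V_T(n)$, which suffices.

In Case 1, form $M=\lfloor N/n\rfloor$ disjoint groups of $n$ experts, so that $\log M\sim\log N$. Leftover experts always have loss $1$. Choose a group $I$ uniformly at random. For the first $s$ rounds, give all members of each group a common Bernoulli loss as in Lemma 6, with $I$ as the planted group. This respects $\mathcal D_I$ whenever $\theta\ge\Delta$. Fix $\alpha\in(0,1)$ and put $s^*=(1-\alpha)(\log M)/(2\Delta^2)$.

If $T\le s^*$, take $s=T$ and $\theta=\sqrt{(1-\alpha)(\log M)/(2T)}$. Then $\theta\ge\Delta$ and $\theta\to0$. The expected regret is at least $(1-\alpha-o(1))\sqrt{(T/2)\log N}$.

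If $T>s^*$, take $s=\lfloor s^*\rfloor$ and $\theta=\Delta$. After round $s$, all members of $I$ are tied. Conditionally on $I$ and the history, continue with the embedding from part (a), using a sequence that is within $1$ of the worst case for the induced algorithm. The regrets of the two phases add, so

$$
\mathbb ER_T\ge(1-\alpha-o(1))\frac{\log N}{2\Delta}+(1-\Delta)V_{T-s}(n)-1 .
$$

Restarting an algorithm at time $s$ shows that $V_T(n)\le V_s(n)+V_{T-s}(n)$. Also, $V_s(n)\le\sqrt{(s/2)\log n}=o((\log N)/\Delta)$. We may therefore replace $V_{T-s}(n)$ by $V_T(n)$.

These bounds hold on average over $I$, and hence for some fixed $I$. Letting $\alpha\to0$ proves the lower bound.

*Upper bound.* Since $T$ is known, let $\mathcal B_r$ be an algorithm for $r$ experts with regret at most $V_T(r)+1$ at time $T$. Padding with zero losses shows that this bound also holds at every earlier time. We may thus take $B_r(t)=V_T(r)+1$ for $t\le T$.

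Appendix B applies without change, except that the first term of (16) becomes

$$
V_T(n)+13\varepsilon\sqrt T\quad(2\le n\le\bar n),\qquad\quad(1+25\varepsilon)\sqrt{(T/2)\log n}\quad(n>\bar n).
$$

Let $\varepsilon=\varepsilon_N\to0$ so slowly that all the constants are $o(\sqrt{\log N})$. The first expression is $(1+o(1))V_T(n)$, because $V_T(n)\ge\sqrt{T/8}$. So is the second, by (3) and $\bar n\ge1/\varepsilon_N\to\infty$. For $n=1$, the bound (17) has no such term.

The cross term $\sqrt{\log N\log n}/\Delta$ is $o((\log N)/\Delta)$ in Case 1 and $o(V_T(n))$ in Case 2. Since $G_n\ge\Delta$, we obtain

$$
\mathbb ER_T\le(1+o(1))\left(V_T(n)+\frac{\log N}{2\Delta}\right).
$$

By (4), the same algorithm has $R_T\le(1+o(1))\sqrt{(T/2)\log N}$. It uses only $N$ and $T$.

Finally, suppose that $n=1$ or $n\to\infty$. Then $\gamma_n\sqrt T\le(1+o(1))V_T(n)$. This is trivial for $n=1$, and otherwise it follows from (3) and Theorem 1(c) applied to $n$ experts. In these cases the anytime algorithm of Theorem 1, with $\varepsilon_N\to0$ chosen in the same way, attains the same bound. ∎
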